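# Beyond Scalar Gating: Optimal Retrieval Rates for One Recurrent Layer with a Linear Readout

Claude

*Autonomous unpublished manuscript*

## Abstract

A scalar forget gate lets a state space model run on long sequences, but it also erodes the associations the model should retrieve. Tong et al. (2026) analyzed this conflict and left open whether optimal retrieval needs matrix-valued or nonlinear transitions. We answer this question for one recurrent layer with $N$ real state coordinates, arbitrary token features and a linear readout. The task is to recall the random binary label of any of the last $n\le N$ keys in an iid stream of distinct keys.

We determine, up to constants, the smallest mean squared error that can be guaranteed at all sequence lengths. It is $(n/N)^{2H/(2H+1)}$ with a fixed number $H\le n-2$ of selective scalar gates in $[-1,1]$. It is $n/N$ with diagonal transitions, and also with arbitrary matrices computed from the key alone. It is $(n/N)^2$ with arbitrary matrices computed from the key and the label. Nonlinear transitions with exact arithmetic achieve zero error once $N\ge 3n$. The quadratic rate is attained by a complex diagonal matrix plus a rank-one term, and its lower bound assumes no limit on precision or weight size.

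We also show that recalling each label to within $1/2$, with failure probability $n^{-2}$, takes $\Theta(n\log n)$ coordinates when the transition depends only on the key. With a label-dependent transition, $O(n\sqrt{\log n})$ coordinates suffice.

## 1 Introduction

Linear-time sequence models differ mainly in the matrix that carries their state from one token to the next. Mamba-2 uses one scalar per head (Dao and Gu, 2024). Mamba and gated linear attention use diagonal matrices (Gu and Dao, 2023; Yang et al., 2023). Delta-rule models add a rank-one correction (Schlag et al., 2021; Yang et al., 2024). Better retrieval is a main motivation for the richer transitions, so we would like to know how much retrieval each kind can provide at a given state size.

Tong et al. (2026) examined the simplest case, a single scalar gate with identity key and query maps. They showed that strong decay delays the learning of retrieval, while weak decay lets distractors overwhelm the signal on long inputs. They closed by suggesting that higher-dimensional linear operators, or nonlinear transitions, may be needed for optimal retrieval.

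Settling this requires lower bounds against whole classes of models. A poor result for one gate could be an artifact of its features. Counting bits does not distinguish the classes either, since it gives the same bound for every kind of transition.

We study the long-context task of Tong et al. for a single layer with a linear readout, and optimize over all features and all transitions in each class. Let $\rho=n/N\le1$ be the number of pairs to be recalled per state coordinate. Our main contributions are:

- **The optimal error of linear recurrences.** The best mean squared error is $\Theta(\rho^2)$. A diagonal-plus-rank-one transition over $\mathbb C$ attains it at every sequence length. Dense matrices with unlimited precision can improve only the constant (Theorem 2).
- **The optimal error of the standard designs.** Diagonal transitions have optimal error $\Theta(\rho)$, and so do arbitrary transitions computed from the key alone (Theorem 1). With $H\le n-2$ scalar gates in $[-1,1]$, requiring length generalization raises this to $\Theta_H(\rho^{2H/(2H+1)})$ (Theorem 3).
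- **A separation for reliable recall.** For tolerance $1/2$ and failure probability $n^{-2}$, transitions computed from the key need $\Theta(n\log n)$ coordinates. A simple real recurrence whose transition also depends on the label needs $O(n\sqrt{\log n})$ (Theorem 4).

| Transition | Optimal error, lengths up to $n$ | Optimal error, all lengths |
|---|---|---|
| One scalar gate | $\rho$ | $\rho^{2/3}$ |
| $H$ scalar gates | $\rho$ | $\rho^{2H/(2H+1)}$ |
| Diagonal | $\rho$ | $\rho$ |
| Any matrix computed from the key | $\rho$ | $\rho$ |
| Any matrix computed from the key and label | $\rho^2$ | $\rho^2$ |
| Nonlinear, exact arithmetic, $N\ge3n$ | $0$ | $0$ |

**Related work.** Known general limits on recall count the bits in the state (Jelassi et al., 2024; Wen et al., 2024). Sharper results concern particular update rules, such as additive writes (Koren et al., 2026) and the delta rule (Hu et al., 2026). Diagonal and dense transitions have been separated on state tracking and function approximation (Merrill et al., 2024; Cirone et al., 2024). We know of no earlier matching bounds on retrieval error over all token-dependent linear transitions. Appendix A gives a fuller comparison and credits the techniques we use.

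## 2 Theory: Optimal retrieval rates

This section defines the setting and states the rates. Complete proofs are in Appendix B.

### 2.1 Task

The keys $x_1,x_2,\ldots$ are iid from an atomless distribution $\mu$ on $\mathbb R^d$, for example a Gaussian. The labels $y_1,y_2,\ldots$ are independent uniform signs. Token $t$ is the pair $\xi_t=(x_t,y_t)$. After reading $t$ tokens, the model receives one of the last $n$ keys as a query and must return its label. Because the labels are fresh, memorizing them in the weights is impossible.

Write $f_t(q)$ for the output on query $q$. For a maximum length $\ell\in\{n,n+1,\ldots,\infty\}$, define the risk
$$
R_{n,\ell}=\sup\Big\{\mathbb E\big(f_t(x_i)-y_i\big)^2:\ 1\le i\le t\le \ell,\ \ t-i<n\Big\}.
$$
Thus $R_{n,n}$ measures short context retrieval, and $R_{n,\infty}$ requires one model to work at every length. Throughout, $2\le n\le N$ and $\rho=n/N$.

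### 2.2 Model

A *linear recurrence of size $N$* has a fixed initial state $h_0\in\mathbb R^N$ and computes
$$
h_t=A(\xi_t)h_{t-1}+b(\xi_t),\qquad f_t(q)=c(q)^\top h_t. \tag{1}
$$
The maps $A,b,c$ are arbitrary measurable functions with finite moments of all orders. No quantitative bound on these moments is imposed. We distinguish three subclasses.

- **$H$ scalar gates.** The coordinates form at most $H$ blocks, and $A(\xi)$ multiplies block $r$ by a number $a_r(\xi)\in[-1,1]$.
- **Diagonal.** All matrices $A(\xi)$ are diagonal in one fixed basis of $\mathbb C^N$.
- **Key-driven.** The matrix $A(x,y)$ does not depend on $y$.

The retrieval solution of Tong et al. has one constant scalar gate and $N=d$. The gated delta rule $A=a(I-\beta kk^\top)$ is key-driven when $a,\beta,k$ are computed from the key. Scalar and diagonal gates may depend on both the key and the label.

### 2.3 Short context retrieval

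The lower bounds in the next two theorems already hold at length $n$. The matching constructions work at every length.

**Theorem 1 (Diagonal and key-driven transitions).** *Every diagonal recurrence has $R_{n,n}\ge\rho/160$. Every key-driven recurrence has $R_{n,n}\ge\rho/8$. Some recurrence that is both diagonal and key-driven has $R_{n,\infty}\le4\rho$.*

The construction is a hash table that overwrites on collision. Neither class can beat it by more than a constant factor, but general linear recurrences can.

**Theorem 2 (General transitions).** *Every linear recurrence satisfies*
$$
R_{n,n}\ \ge\ \rho^2/648 .
$$
*Conversely, some linear recurrence has $R_{n,\infty}\le C\rho^2$ for an absolute constant $C$. In one fixed complex basis, each of its transitions is a diagonal matrix plus a matrix of rank at most one.*

*If the update in (1) may be an arbitrary nonlinear map, with the same kind of readout, then $R_{n,\infty}=0$ is achievable for $N\ge3n$.*

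The quadratic construction keeps a table and an overflow memory. When a new key meets a recently occupied slot, it leaves that slot approximately unchanged. It writes the difference between its own label and the slot's content to the overflow memory, and the readout adds the two memories. These differences have mean square $O(\rho)$. The overflow memory stores them with relative error $O(\rho)$, which gives $O(\rho^2)$. The difference is linear in the state because the label, which multiplies the occupancy, belongs to the current token.

For the lower bound, consider what one new label does to the output. It must change the answer at its own key and leave the answers at earlier keys alone. The available changes lie in a space of dimension about $N^2$, spanned by products of state coordinates and query features. We prove a direct-sum inequality showing that the earlier keys must share this space, with about $N^2/n$ dimensions each. One insertion therefore adds error of order $n/N^2$ at a typical earlier key. That key is exposed to order $n$ insertions.

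**Interim summary.** To improve on the rate $\rho$, a linear transition must be non-diagonal and must depend on the value being stored. Once it does both, a rank-one term achieves the best rate available to any linear recurrence.

### 2.4 Long context generalization

In Theorems 1 and 2, length generalization costs only a constant factor. With a fixed number of scalar gates, it changes the exponent.

**Theorem 3 (Scalar gates).** *Let $n\ge H+2$ and $n\le\ell\le\infty$. Over recurrences with $H$ scalar gates,*
$$
\frac1{460}\min\Big\{\frac\ell N,\ \rho^{\frac{2H}{2H+1}}\Big\}\ \le\ \inf R_{n,\ell}\ \le\ (1+4H^2)\min\Big\{\frac\ell N,\ \rho^{\frac{2H}{2H+1}}\Big\}.
$$
*The upper bound uses constant gates in $[0,1]$.*

The tension that Tong et al. found between signal decay and distractor noise therefore survives arbitrary features and selective gating. For fixed $H$, selectivity improves at most the constant. A model with no decay is rate-optimal up to length $n\rho^{-1/(2H+1)}$, and forgetting becomes necessary beyond that scale.

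## 3 Reliable retrieval

Squared error penalizes small changes of amplitude that would not affect a classification. We now allow a constant tolerance. Let $\delta_{n,\ell}$ be the supremum of
$$
\Pr\big(|f_t(x_i)-y_i|>1/2\big)
$$
over the same pairs $(i,t)$ as in $R_{n,\ell}$. This quantity bounds the error of $\operatorname{sign}f_t$ from above.

### 3.1 Setup

For this criterion, a simple real version of the overflow construction is enough. Let $M=\lfloor N/3\rfloor$. Hash each key to a uniform address $u(x)\in\{1,\ldots,M\}$ and an independent uniform vector $\phi(x)\in\{\pm M^{-1/2}\}^M$. The state consists of a table $Y$, an occupancy vector $O$ and an overflow memory $Z$. All three lie in $\mathbb R^M$ and start at zero.

At step $t$, multiply the whole state by $\gamma=1-1/(16n)$. Then, with $u=u(x_t)$, perform
$$
D_t=y_tO[u]-Y[u],\qquad Y[u]\leftarrow y_t-D_t,\qquad O[u]\leftarrow1,\qquad Z\leftarrow Z+D_t\phi(x_t). \tag{2}
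$$
The output is $f_t(q)=Y[u(q)]+\phi(q)^\top Z$. This is a linear recurrence of the form (1).

### 3.2 Results

**Theorem 4 (Reliable retrieval).** *There are absolute constants $c_0,C_0>0$ such that the following hold.*

1. *If $N\le n^2/5120$, every key-driven recurrence has $\delta_{n,n}\ge n^{-1}e^{-C_0N/n}$.*
2. *One constant scalar gate achieves $\delta_{n,\infty}\le2e^{-c_0N/n}$.*
3. *For $N\ge3$, recurrence (2) achieves $\delta_{n,\infty}\le3\exp\big(-c_0\min\{N^2/n^2,\sqrt N\}\big)$.*

*Consequently, as $n\to\infty$, the smallest key-driven recurrence with $\delta_{n,\infty}\le n^{-2}$ has size $\Theta(n\log n)$, while (2) needs only size $O(n\sqrt{\log n})$.*

At this failure rate, at any given time, all of the last $n$ labels are recovered together with probability at least $1-1/n$.

## 4 Discussion

For one layer with a linear readout, both suggestions of Tong et al. are correct. Matrix transitions have a better retrieval rate than scalar gates, and nonlinear transitions do better than every matrix transition. The results also identify what produces the gain within linear recurrences: the transition must depend on the incoming value. Using more elaborate matrices computed from the key cannot change the exponent.

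These are results about what a layer can represent. We have not analyzed training, run experiments or optimized constants. The lower bounds do not cover multiple layers, nonlinear readouts or a convolution that mixes different pairs. They also concern the value of the output, because its sign alone can exploit unbounded dynamic range (Appendix B.7). The optimal rates for vector-valued labels remain open, as does the optimality of $n\sqrt{\log n}$ in Theorem 4.

## A Related Work

**Retrieval with SSMs.** Koren et al. (2026) analyze an additive hashing circuit that recalls $n$ facts from a vocabulary of size $V$ with state size $O(n\log V)$. They match this with an information bound at fixed precision. For binary labels, counting label information gives only $\Omega(n)$ bits, so there is no conflict with Theorem 4. Hu et al. (2026) bound the number of writes that the coupled delta rule retains at a fixed margin. Lindqvist and Orvieto (2026) observe similar capacity scaling across gated and delta-rule models, which agrees qualitatively with Theorem 1. Barnfield et al. (2026) find sharp thresholds for linear memories fitted to a whole data set, without a recurrent update constraint.

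**Transition structure.** Merrill et al. (2024) and Cirone et al. (2024) show advantages of non-diagonal transitions on other tasks. Zattra et al. (2026) separate input gating from state gating for one-dimensional models on induction heads. Ganguli et al. (2008) and François et al. (2025) bound the memory of time-invariant linear systems, where inputs are recalled by position.

**Techniques.** Sending collisions to an overflow structure is standard in hashing (e.g. Müller et al., 2014), and our signed tables are count sketches (Charikar et al., 2002). Our constructions implement this idea with updates that are affine in the state and run indefinitely without a clock.

Lemma 5 is the classical trace–rank inequality (see Alon, 2009). Lemma 6 adapts the reweighting used in robust scatter estimation (Maronna, 1976) and for Lewis weights (Cohen and Peng, 2015). Lemma 7 ends with a standard dimension count by Bessel's inequality (see Hsu, 2025). The tensor construction that precedes this count is the main new step. Lemma 9 uses Bernstein's argument for absolute convergence of Fourier series. Lemma 10 is an elementary inequality of Turán type (Turán, 1984). The upper bound in Theorem 3 follows the bias–variance calculation for higher-order smoothing kernels.

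## B Detailed Theory

### B.1 Preliminaries

Since $\mu$ is atomless, a key can be mapped measurably to a uniform element of any finite set. This supplies all the hash functions we use. Unused state coordinates are set to zero.

Conditional expectations are defined pointwise, by integrating out the remaining independent variables. We repeatedly use the following orthogonality. Suppose that each $F_t$, $t\in I$, depends on none of the labels $(y_s)_{s\in I}$. Then the variables $y_tF_t$ are orthogonal.

A kernel has *rank at most $r$* if $K(x,z)=\sum_{a=1}^ru_a(x)v_a(z)$ for some $u_a,v_a\in L^2(\mu;\mathbb C)$. Write $\|K\|^2=\mathbb E|K(x,z)|^2$, where $x$ and $z$ are independent keys.

**Lemma 5 (Trace and rank).** *If $K$ has rank at most $r$, then $|\mathbb EK(x,x)|^2\le r\|K\|^2$.*

*Proof.* By Gram–Schmidt, we may take the $u_a$ orthonormal. This changes $K$ only for $x$ in a null set. Then $\|K\|^2=\sum_a\|v_a\|^2$ and $|\mathbb EK(x,x)|\le\sum_a\|v_a\|$. Apply Cauchy–Schwarz. ∎

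In B.2 and B.3, put $R=R_{n,n}$ and $\mathcal E_i=f_n(x_i)-y_i$, so that $\mathbb E\mathcal E_i^2\le R$.

### B.2 Diagonal and key-driven transitions: proof of Theorem 1

**Upper bound.** Hash keys uniformly to $N$ slots, overwrite slot $u(x_t)$ with $y_t$, and read slot $u(q)$. A recent label has been overwritten with probability at most $\rho$, and the squared error is at most $4$.

**Key-driven lower bound.** Put $\beta(z)=(b(z,1)-b(z,-1))/2$ and
$$
K_t(q,z)=c(q)^\top(\mathbb EA)^{n-t}\beta(z).
$$
This kernel has rank at most $N$. For $2\le t\le n$,
$$
\mathbb E[y_t\mathcal E_t\mid x_t=z]=K_t(z,z)-1,\qquad \mathbb E[y_t\mathcal E_1\mid x_1=q,\ x_t=z]=K_t(q,z).
$$
We may assume $R\le1/4$. The first identity gives $\mathbb EK_t(z,z)\ge1/2$, so $\|K_t\|^2\ge1/(4N)$ by Lemma 5. The second identity and Bessel's inequality give
$$
R\ge\sum_{t=2}^n\|K_t\|^2\ge\frac{n-1}{4N}\ge\frac\rho8 .
$$

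**Diagonal lower bound.** Let $e_i(\xi_i)=\mathbb E[\mathcal E_i\mid\xi_i]$. For $t\ne i$, let $G_{it}=\mathbb E[\mathcal E_i\mid\xi_i,\xi_t]-e_i(\xi_i)$. For fixed $i$, these are projections of $\mathcal E_i$ onto mutually orthogonal subspaces. Hence $\sum_{t\neq i}\mathbb EG_{it}^2\le R$, and some pair $i<t$ satisfies
$$
\mathbb EG_{it}^2+\mathbb EG_{ti}^2\le\frac{2R}{n-1}\le\frac{4R}n.
$$
Let $K(x,z)$ be $G_{it}-G_{ti}$ evaluated at $\xi_i=(x,1)$ and $\xi_t=(z,-1)$. These two labels have probability $1/4$, so $\|K\|^2\le32R/n$.

Let $\bar h(x,z)$ be the conditional mean of $h_n$ given these two tokens. Then
$$
K(x,z)=(c(x)-c(z))^\top\bar h(x,z)-2-e_i(x,1)+e_t(z,-1).
$$
In the diagonalizing basis, each coordinate follows its own scalar affine recurrence. Each coordinate of $\bar h$ therefore has the form $u(x)v(z)+v'(z)$. So $K$ has rank at most $4N+2\le5N$.

The first term of $K$ vanishes at $z=x$, which gives $|\mathbb EK(x,x)|\ge2-2\sqrt{2R}$. We may assume $R\le1/8$, so this is at least $1$. Lemma 5 now gives $1\le160NR/n$. ∎

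### B.3 General transitions: the lower bound in Theorem 2

Query features may be very large on some keys. We first control them by reweighting at most half of the keys.

**Lemma 6 (Reweighting).** *Let $c\in L^2(\mu;\mathbb R^N)$. There is a function $\omega$ with values in $[0,1]$ and $\Pr(\omega(x)=1)\ge1/2$ such that an orthonormal basis $\phi_1,\ldots,\phi_r$ of $V=\operatorname{span}\{\sqrt\omega\,c_a\}_{a\le N}$ satisfies $\sum_a\phi_a(x)^2\le2N$ almost everywhere.*

*Proof.* The case $c=0$ is trivial. Otherwise, discard linearly dependent coordinates, so that $\mathbb Ecc^\top$ is invertible. Starting from $\omega_0=1$, define
$$
\Sigma_k=\mathbb E[\omega_kcc^\top],\qquad\omega_{k+1}=\min\Big\{1,\frac{2N}{c^\top\Sigma_k^{-1}c}\Big\}.
$$
Each $\omega_k$ is positive, so each $\Sigma_k$ is invertible. By induction, $\omega_k$ is nonincreasing in $k$. Call its limit $\omega$.

The nonnegative variable $\omega_{k+1}c^\top\Sigma_k^{-1}c$ has mean $\operatorname{tr}(\Sigma_k^{-1}\Sigma_{k+1})\le N$. It equals $2N$ whenever $\omega_{k+1}<1$. Thus the increasing events $\{\omega_k<1\}$ have probability at most $1/2$, and so does their union $\{\omega<1\}$.

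For every $x$ and $v$, Cauchy–Schwarz gives $\omega_{k+1}(x)(v^\top c(x))^2\le2Nv^\top\Sigma_kv$. In the limit, $\phi(x)^2\le2N\|\phi\|^2$ for all $\phi\in V$. For fixed $x$, apply this to $\phi=\sum_a\phi_a(x)\phi_a$. ∎

The next lemma is the direct-sum inequality. Bounding each term separately by the dimension of $U_i$ would give $mN'r$. The lemma removes the factor $m$ from the product of the two dimensions.

**Lemma 7 (Direct sum).** *Let $W$ be a space of square-integrable functions of $\xi_1,\ldots,\xi_m$ with $\dim W\le N'$. Let $V\subset L^2(\mu)$ have an orthonormal basis $\phi_1,\ldots,\phi_r$ with $\sum_a\phi_a^2\le L$, where $L>r$ is an integer. Let $P_i$ be the orthogonal projection onto*
$$
U_i=\operatorname{span}\{w\cdot\phi(x_i):w\in W,\ \phi\in V\},
$$
*and let $\Pi_i=\mathbb E[\,\cdot\mid x_i]$. Then the Hilbert–Schmidt norms satisfy*
$$
\sum_{i=1}^m\|\Pi_iP_i\|_{\mathrm{HS}}^2\le N'L+mr.
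$$

*Proof.* Let $\mathbf e_0,\ldots,\mathbf e_{L-r}$ be the standard basis of $\mathbb R^{L-r+1}$. Define $L$ vector-valued functions of a key by
$$
\psi_a=\phi_a\mathbf e_0\quad(1\le a\le r),\qquad\psi_{r+k}=\Big(\frac{L-\sum_a\phi_a^2}{L-r}\Big)^{1/2}\mathbf e_k\quad(1\le k\le L-r).
$$
They are orthonormal, and $\sum_{a=1}^L|\psi_a(x)|^2=L$ almost everywhere.

Work in the Hilbert space of square-integrable functions of all $m$ tokens with values in $(\mathbb R^{L-r+1})^{\otimes m}$. Its subspace
$$
\mathcal S=\operatorname{span}\big\{w\cdot\psi_{a_1}(x_1)\otimes\cdots\otimes\psi_{a_m}(x_m):\ w\in W,\ 1\le a_j\le L\big\}
$$
has dimension at most $N'L^m$.

Fix $i$ and a multi-index $\mathbf a=(a_j)_{j\ne i}$. For a scalar function $u$, let $J_{i,\mathbf a}u$ be $u$ times the tensor with $\mathbf e_0$ in position $i$ and $\psi_{a_j}(x_j)$ in each other position $j$. Then
$$
J_{i,\mathbf a}U_i\subset\mathcal S,\qquad\sum_{\mathbf a}\|J_{i,\mathbf a}u\|^2=L^{m-1}\|u\|^2. \tag{3}
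$$
Let $(\chi_k)$ be an orthonormal basis of the orthogonal complement of $V$ in $L^2(\mu)$, and write $\chi_{ik}=\chi_k(x_i)$. Each $\chi_k\mathbf e_0$ is orthogonal to every $\psi_a$. Therefore the functions $J_{i,\mathbf a}\chi_{ik}$ are orthonormal as $i$, $k$ and $\mathbf a$ all vary.

Approximate $J_{i,\mathbf a}\chi_{ik}$ by $J_{i,\mathbf a}P_i\chi_{ik}\in\mathcal S$. By (3),
$$
\sum_{\mathbf a}\|P_{\mathcal S}J_{i,\mathbf a}\chi_{ik}\|^2\ \ge\ L^{m-1}-\sum_{\mathbf a}\|J_{i,\mathbf a}(\chi_{ik}-P_i\chi_{ik})\|^2\ =\ L^{m-1}\|P_i\chi_{ik}\|^2.
$$
By Bessel's inequality, the left side summed over $i$ and $k$ is at most $\dim\mathcal S$. Hence $\sum_{i,k}\|P_i\chi_{ik}\|^2\le N'L$. Finally,
$$
\|\Pi_iP_i\|_{\mathrm{HS}}^2=\|P_i\Pi_i\|_{\mathrm{HS}}^2=\sum_k\|P_i\chi_{ik}\|^2+\sum_{a\le r}\|P_i\phi_a(x_i)\|^2,
$$
and the last sum is at most $r$. ∎

We apply these lemmas to a single insertion. Below, $\varepsilon_0$ is the error in writing the new label, and $\varepsilon_1$ is the total disturbance at the earlier keys.

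**Proposition 8 (Cost of one insertion).** *Let $g=g(\xi_1,\ldots,\xi_m)\in\mathbb R^{N'}$, $c(q)\in\mathbb R^N$ and $B(z)\in\mathbb R^{N\times N'}$ have finite moments of all orders. For an independent key $z$, put $T_z(q)=c(q)^\top B(z)g$ and*
$$
\varepsilon_0=\mathbb E(T_z(z)-1)^2,\qquad\varepsilon_1=\sum_{i=1}^m\mathbb ET_z(x_i)^2.
$$
*Then*
$$
\frac12\le\sqrt{\varepsilon_0}\Big(1+\sqrt{N'/m}\Big)+\frac{\sqrt{\varepsilon_1N(2N'+m)}}m.
$$

*Proof.* Let $g_i(x)=\mathbb E[g\mid x_i=x]$, and define
$$
p_i(z)=c(z)^\top B(z)g_i(z),\qquad p(z)=c(z)^\top B(z)\,\mathbb Eg.
$$
Thus $p_i$ is the mean response when the new key coincides with key $i$. We show that small $\varepsilon_0$ pushes $p_i$ toward $1$, while small $\varepsilon_1$ pushes it toward $0$.

*Step 1.* Jensen's inequality gives $\mathbb E|p-1|\le\sqrt{\varepsilon_0}$. The kernels
$$
K_i(x,z)=c(z)^\top B(z)\big(g_i(x)-\mathbb Eg\big)
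$$
have rank at most $N'$. For fixed $z$, the variables $K_i(x_i,z)$ are orthogonal components of $T_z(z)-p(z)$. Hence $\sum_i\|K_i\|^2\le\varepsilon_0$. Lemma 5, applied to $K_i(x,z)\operatorname{sign}K_i(z,z)$, gives $\mathbb E|p_i-p|\le\sqrt{N'}\|K_i\|$. Therefore
$$
\frac1m\sum_i\mathbb E|p_i-1|\le\sqrt{\varepsilon_0}\Big(1+\sqrt{N'/m}\Big). \tag{4}
$$

*Step 2.* Take $\omega$ and $V$ from Lemma 6, and let $W$ be spanned by the coordinates of $g$. Use the notation of Lemma 7 with $L=2N$. For each $z$, the function $u_{i,z}=\sqrt{\omega(x_i)}\,T_z(x_i)$ lies in $U_i$, and
$$
(\Pi_iu_{i,z})(x)=\sqrt{\omega(x)}\,c(x)^\top B(z)g_i(x).
$$
Choose an orthonormal basis $(u^\alpha)$ of $U_i$ and put $\kappa_i(x)=\big(\sum_\alpha(\Pi_iu^\alpha)(x)^2\big)^{1/2}$. Then $\mathbb E\kappa_i^2=\|\Pi_iP_i\|_{\mathrm{HS}}^2$ and
$$
|(\Pi_iu_{i,z})(x)|\le\|u_{i,z}\|\,\kappa_i(x).
$$
All these functions of $x$ are linear combinations of one finite family, so the exceptional null set of $x$ can be chosen independently of $z$. We may therefore set $x=z$. Cauchy–Schwarz and Lemma 7 give
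$$
\sum_i\mathbb E\big[\sqrt\omega\,|p_i|\big]\le\Big(\sum_i\mathbb E_z\|u_{i,z}\|^2\Big)^{1/2}\Big(\sum_i\mathbb E\kappa_i^2\Big)^{1/2}\le\sqrt{\varepsilon_1N(2N'+m)}. \tag{5}
$$

Since $\omega=1$ with probability at least $1/2$, we have $\frac12\le\mathbb E|p_i-1|+\mathbb E[\sqrt\omega\,|p_i|]$. Average over $i$ and use (4) and (5). ∎

**Proof of the lower bound.** Let $m=\lfloor n/2\rfloor$, $g=(h_m,1)$ and $N'=N+1$. The final state is affine in $h_m$, with coefficients that depend only on later tokens. So for each $t>m$ there is a matrix function $B_t$ with
$$
\mathbb E[y_th_n\mid\xi_1,\ldots,\xi_m,\ x_t=z]=B_t(z)g.
$$
Define $T^t_z$, $\varepsilon_0^t$ and $\varepsilon_1^t$ from $B_t$ as in Proposition 8. Under the same conditioning, $y_t\mathcal E_t$ has mean $T_z^t(z)-1$, and $y_t\mathcal E_i$ has mean $T_z^t(x_i)$ for $i\le m$. Jensen's and Bessel's inequalities give
$$
\varepsilon_0^t\le\mathbb E\mathcal E_t^2,\qquad\sum_{t>m}\varepsilon_1^t\le\sum_{i\le m}\mathbb E\mathcal E_i^2.
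$$
Thus $\sum_{t>m}(\varepsilon_0^t+\varepsilon_1^t)\le nR$, and some $t$ has $\varepsilon_0^t+\varepsilon_1^t\le2R$. Since $N'\le3N/2$ and $n/3\le m\le N/2$, Proposition 8 yields
$$
\frac12\le\sqrt{2R}\Big(1+\sqrt{4.5/\rho}+3\sqrt{3.5}/\rho\Big)\le\frac{9\sqrt{2R}}\rho.
$$
Hence $R\ge\rho^2/648$. ∎

The same proof bounds the error averaged over the $n$ query positions. It also allows $A$ and $b$ to depend on the position.

### B.4 General transitions: the upper bounds in Theorem 2

We need a linear memory that keeps a signal unchanged for $n$ steps and then forgets it. Giving each frequency a table of equal size would waste space. We instead size each table in proportion to its Fourier coefficient.

Let $M\ge n$ be a power of two, and let $\mathcal A=\mathbb Z_M\times\{\pm1\}$ be the set of addresses. Put $\theta=74n/M$.

**Lemma 9 (Window memory).** *There are real kernels $k_0,k_1,\ldots$ on $\mathcal A\times\mathcal A$ with the following properties.*

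1. *$k_j(u,u)=1$ for $0\le j<n$.*
2. *For fixed $u$ and uniform $u'$, $\mathbb Ek_j(u,u')=0$ and $\sum_{j\ge0}\mathbb Ek_j(u,u')^2\le\theta$.*
3. *Given inputs $(u_s,z_s)\in\mathcal A\times\mathbb R$, a recurrence with a constant diagonal transition and at most $8M$ real coordinates makes $\sum_{s\le t}k_{t-s}(u,u_s)z_s$ linearly readable for every $u$. Input $s$ enters as $z_s$ times a vector depending on $u_s$.*

*Proof.* Extend $F(j)=e^{|j|/n}$, $|j|\le n$, with period $2n$, and write
$$
F(j)=\sum_{-n<r\le n}a_re^{\mathrm i\pi rj/n}.
$$
The coefficients are real, and $a_r=a_{-r}$ for $|r|<n$. Successive values of $F$ differ by at most $e/n$, and $|1-e^{\mathrm i\pi r/n}|\ge2|r|/n$. Parseval's identity therefore gives $\sum_r r^2a_r^2\le e^2/4$. By Cauchy–Schwarz,
$$
S:=\sum_r|a_r|\le e+\frac e2\cdot\frac\pi{\sqrt3}\le6.
$$
Let $m_r$ be the least power of two that is at least $\max\{1,M|a_r|/S\}$. Then $m_r$ divides $M$, and $\sum_rm_r\le2n+2M\le4M$. With $\lambda_r=e^{(-1+\mathrm i\pi r)/n}$, define
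$$
k_j\big((p,\sigma),(p',\sigma')\big)=\sigma\sigma'\sum_ra_r\lambda_r^j\,\mathbf 1[p\equiv p'\ (\mathrm{mod}\ m_r)].
$$
This is real by conjugate symmetry. Property 1 holds because $k_j(u,u)=e^{-j/n}F(j)$.

For property 2, the sign $\sigma'$ makes the mean zero. Applying Parseval's identity on each period gives
$$
\sum_j\mathbb Ek_j(u,u')^2\le\frac{2n}{1-e^{-4}}\sum_r\frac{a_r^2}{m_r}\le\frac{2nS^2}{(1-e^{-4})M}\le\theta.
$$

For property 3, keep a complex table of length $m_r$ for each $r$. On input $((p,\sigma),z)$, multiply this table by $\lambda_r$ and add $\sigma z$ to entry $p\bmod m_r$. ∎

**The linear construction.** Hash each key to two independent uniform addresses $u(x),v(x)\in\mathcal A$. Write $u_t=u(x_t)$ and $v_t=v(x_t)$. Keep two window memories, with inputs $(u_t,1)$ and $(u_t,y_t)$. Then
$$
D_t=\sum_{s<t}k_{t-1-s}(u_t,u_s)(y_t-y_s) \tag{6}
$$
is a linear function of the previous state, with coefficients determined by $\xi_t$.

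Also keep a table $Y\in\mathbb R^{\mathcal A}$ and a third window memory. At step $t$, overwrite $Y[u_t]$ with $y_t-D_t$, and feed $(v_t,D_t)$ to the third memory. The output is
$$
f_t(q)=Y_t[u(q)]+\sum_{s\le t}k_{t-s}(v(q),v_s)D_s.
$$
The size is at most $26M$. The decays and the erasure of $Y[u_t]$ are diagonal. The only other use of the previous state is through the single linear functional $D_t$, which contributes a matrix of rank at most one.

**Its error.** Let $0\le t-i<n$. By property 1,
$$
f_t(x_i)-y_i=\big(Y_t[u_i]-Y_i[u_i]\big)+\sum_{s\le t,\ s\ne i}k_{t-s}(v_i,v_s)D_s. \tag{7}
$$
Given $u_t$ and the labels, the terms of (6) are independent and centered. So property 2 gives $\mathbb ED_t^2\le2\theta$ at every time. The $D_s$ are independent of all the $v$-addresses. By property 2 again, the sum in (7) has second moment at most $2\theta^2$.

The first term of (7) vanishes unless $u_j=u_i$ for some $j\in(i,t]$. In that case it is determined by the last such $j$. Its square is therefore at most
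$$
\sum_{j=i+1}^t\mathbf 1[u_j=u_i]\,(y_j-D_j-y_i+D_i)^2.
$$
On the event $u_j=u_i$, the term $s=i$ of $D_j$ equals $y_j-y_i$. The bracket is then $D_i-D_j'$, where $D_j'$ is $D_j$ with that term removed. Conditioning on $u_j=u_i$ leaves the other addresses independent and uniform. Hence $D_i$ and $D_j'$ each have conditional second moment at most $2\theta$. The first term of (7) thus has second moment at most $n\cdot\frac1{2M}\cdot8\theta$.

It follows that $R_{n,\infty}\le4\theta^2+8n\theta/M=O(n^2/M^2)$. If $N\ge52n$, let $M$ be the largest power of two not exceeding $N/26$. Then $M\ge N/52\ge n$, and the risk is $O(\rho^2)$. If $N<52n$, the zero output has risk $1\le(52\rho)^2$.

**The nonlinear construction.** Let $\iota:\mathbb R^d\to[0,1]$ be a Borel injection. Store the last $n$ pairs $(\iota(x_s),y_s)$, using label $0$ for empty positions. Also store the $n$ coefficients of a polynomial of degree less than $n$ that interpolates the stored pairs. It exists because the keys are almost surely distinct. Evaluating this polynomial at $\iota(q)$ is a linear readout with zero error. ∎

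### B.5 Long context generalization: proof of Theorem 3

**Upper bound.** Adding each label to a hashed slot, with no decay, gives risk at most $\ell/N$.

For the other term, use $H$ tables of length $m=\lfloor N/H\rfloor\ge N/(2H)$ with a common hash. Table $r$ has gate $e^{-r/\tau}$ and readout weight $(-1)^{r+1}\binom Hr$. A label of age $j$ then has total weight
$$
w(j)=1-(1-e^{-j/\tau})^H.
$$
We have $1-w(j)\le(j/\tau)^H$ and $0\le w(j)\le\min\{1,He^{-j/\tau}\}$. For $\tau\ge1$,
$$
R_{n,\infty}\le(n/\tau)^{2H}+\frac1m\sum_jw(j)^2\le(n/\tau)^{2H}+\frac{4H^2\tau}N.
$$
Take $\tau=n\rho^{-1/(2H+1)}$.

For the lower bound, we show that a model with few gates that preserves a label accurately for $n$ steps must retain it much longer.

**Lemma 10 (Extrapolation).** *Let $u_k=\sum_{r=0}^H\gamma_rz_r^k$ with $|z_r|\le1$. If $|u_k|\le\eta$ for $0\le k\le H$, then $|u_k|\le\eta(2ek/H)^H$ for all $k\ge H$.*

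*Proof.* By Newton's interpolation formula, $z^k$ agrees at $z_0,\ldots,z_H$ with
$$
Q(z)=\sum_{j=0}^H\sigma_{k-j}(z_0,\ldots,z_j)\prod_{r<j}(z-z_r).
$$
Here $\sigma_{k-j}$ is the sum of all $\binom kj$ monomials of degree $k-j$ in its arguments. The absolute values of the coefficients $Q_j$ of $Q$ sum to at most $\sum_{j\le H}\binom kj2^j\le(2ek/H)^H$. The claim follows from $u_k=\sum_{j\le H}Q_ju_j$. ∎

**Lower bound.** Put $R=R_{n,\ell}$ and $\eta=\sqrt{(H+1)R}$. Theorem 1 gives $R\ge\rho/160$. Since $4(H+1)\le8^H$,
$$
(2\eta)^{1/H}\le\sqrt8\,R^{1/(2H)}. \tag{8}
$$
If $\eta>1/2$, these two facts give $R^{1+1/(2H)}\ge\rho/460$, which suffices. Assume from now on that $\eta\le1/2$.

Let $c_r$ and $h_{s,r}$ denote block $r$ of $c$ and $h_s$. Put $\lambda_r=\mathbb Ea_r(\xi)$ and $\alpha_r(z)=\mathbb E_y\,a_r(z,y)$, and define
$$
G_{s,j}(q,x,z)=\sum_r\lambda_r^j\,\alpha_r(z)\,c_r(q)^\top\mathbb E[y_sh_{s,r}\mid x_s=x].
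$$
For $s<t\le T$, independence gives
$$
\mathbb E[y_sf_T(q)\mid x_s=x,\ x_t=z]=G_{s,T-s-1}(q,x,z). \tag{9}
$$
The function $\varphi_s(j)=\mathbb EG_{s,j}(x,x,x)$ is a linear combination of the sequences $\lambda_r^j$. We use (9) once with $q=x$ and once with $q=z$.

*Recent labels must be preserved.* Let $s\le\ell-n+1$ and $0\le j\le n-2$. Query $x_s$ at time $T=s+j+1$, and take $t=s+1$. By Jensen's inequality, the kernel $G_{s,j}(x,x,z)-1$ has squared norm at most $R$. Its rank is at most $H+1$, so Lemma 5 gives
$$
|\varphi_s(j)-1|\le\eta\qquad(0\le j\le n-2).
$$

*They then persist.* Let $p=\lfloor(n-1)/(H+1)\rfloor$, so that $p\ge1$ and $pH\ge n/4$. For each $0\le i<p$, apply Lemma 10 to $u_k=\varphi_s(i+kp)-1$. It gives $|u_k|\le1/2$ for every integer $0\le k\le k_*$, where $k_*=\frac H{2e}(2\eta)^{-1/H}$. Hence $\varphi_s(j)\ge1/2$ for all $0\le j<J$, where by (8)
$$
J=p(\lfloor k_*\rfloor+1)\ge\frac n{62}R^{-1/(2H)}.
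$$

*Persistent labels create noise.* Query $x_T$ at time $T=1+\min\{\ell-n+1,J\}\le\ell$, and take $t=T$ in (9). For each $s<T$, the kernel $G_{s,T-s-1}(z,x,z)$ has rank at most $N$. Its mean on $z=x$ is $\varphi_s(T-s-1)\ge1/2$. Bessel's inequality and Lemma 5 give
$$
R\ge\sum_{s<T}\mathbb E\,G_{s,T-s-1}(z,x,z)^2\ge\frac{\min\{\ell-n+1,J\}}{4N}.
$$
If the minimum is $J$, then $R^{1+1/(2H)}\ge\rho/248$. Otherwise, combining this bound with $R\ge n/(160N)$ gives $R\ge\ell/(164N)$. Both cases imply the theorem. ∎

### B.6 Reliable retrieval: proof of Theorem 4

**Part 1.** Write $\delta=\delta_{n,n}$ and $\beta(x)=(b(x,1)-b(x,-1))/2$. For $2\le t\le n$, put
$$
w_t=\big(A(x_n)\cdots A(x_{t+1})\big)^\top c(x_1),\qquad K_t=w_t^\top\beta(x_t),\qquad S=\sum_{t=2}^ny_tK_t.
$$
The error $f_n(x_1)-y_1$ equals $S$ plus a function of the keys and $y_1$. Given those variables, $S$ is symmetric. Therefore $\delta\ge\Pr(S>1/2)$.

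The variable $w_t^\top\beta(x_1)$ has the same law as the coefficient of $y_t$ in $f_n(x_t)$. If that coefficient is below $1/2$, retrieval fails for at least one of the two values of $y_t$. Hence $\Pr(w_t^\top\beta(x_1)<1/2)\le2\delta$. Define $\tilde K_t=1$ on this event and $\tilde K_t=K_t$ otherwise, and let $\tilde S=\sum_ty_t\tilde K_t$. Then
$$
\Pr(\tilde S>1/2)\le2n\delta. \tag{10}
$$

*Each token contributes noise.* Draw iid keys $z_0,\ldots,z_{8N}$. Their leverage scores
$$
\sup_w\frac{(w^\top\beta(z_j))^2}{\sum_k(w^\top\beta(z_k))^2},\qquad\text{with }0/0=0,
$$
are the diagonal entries of a projection of rank at most $N$. By symmetry and Markov's inequality, the score of $z_0$ exceeds $1/2$ with probability at most $1/4$. Call a key $q$ *good* if this probability is at most $1/2$ given $z_0=q$. A random key is good with probability at least $1/2$.

Suppose that $q$ is good and $w^\top\beta(q)\ge1/2$. Then $\sum_{k\ge1}(w^\top\beta(z_k))^2\ge1/4$ with probability at least $1/2$. Consequently,
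$$
\Big(\mathbb E_z\,e^{-(w^\top\beta(z))^2}\Big)^{8N}\le\frac{1+e^{-1/4}}2\le e^{-1/10}.
$$
Condition on a good $x_1$, and reveal the tokens in the order $n,n-1,\ldots,2$. The vector $w_t$ is known before token $t$ is revealed. Thus, given any history,
$$
\mathbb E\big[e^{-\tilde K_t^2}\mid\text{history}\big]\le e^{-\nu},\qquad\nu=\frac1{80N}. \tag{11}
$$

*Each block can make progress.* Put
$$
L=\lfloor n^2\nu/64\rfloor,\qquad a=\tfrac12\sqrt{L\nu},\qquad p=\lfloor1/a\rfloor+1.
$$
The assumption on $N$ gives $L\ge1$. It follows that $n\nu/23\le a\le n\nu/16$. So $p=O(N/n)$ and $pL\le8a/\nu\le n/2$. Divide the first $pL$ revealed tokens into $p$ blocks of length $L$.

Condition on the history before a block, and let $\sigma^2$ be the sum of $\tilde K_t^2$ over that block. By (11),
$$
\mathbb E\min\{\sigma^2,1\}\ge1-e^{-L\nu}\ge2a^2.
$$
On the other hand,
$$
\min\{\sigma^2,1\}\le a^2+a^2\sum_{1\le i<p}(2i+1)\mathbf 1[\sigma\ge ia].
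$$
Since $\sum_{i\ge1}(2i+1)6^{-i}<1$, some integer $1\le i<p$ satisfies $\Pr(\sigma\ge ia)\ge6^{-i}$. This integer depends only on the history.

Given the keys, the block's contribution to $\tilde S$ is a Rademacher sum of variance $\sigma^2$. By the Paley–Zygmund inequality and symmetry, it is at least $\sigma/2$ with probability at least $3/32$. So the contribution is at least $ia/2$ with probability at least $64^{-i}$.

*Combining blocks.* Let $k>-p$ be an integer. We claim that, at a block boundary with at least $k$ blocks remaining, the unrevealed part of $\tilde S$ is at least $ka/2$ with conditional probability at least $\frac12\,64^{-(k+p)}$. For $k\le0$, this follows from symmetry. For $k\ge1$, apply the block estimate to the next block and then the induction hypothesis for $k-i$.

Take $k=p$. Since $pa>1$ and $x_1$ is good with probability at least $1/2$, we get $\Pr(\tilde S>1/2)\ge\frac14\,64^{-2p}$. Together with (10) and $N\ge n$, this proves part 1.

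**Part 2.** Take $\phi(x)$ uniform in $\{\pm N^{-1/2}\}^N$. Use $h_t=(1-\frac1{4n})h_{t-1}+y_t\phi(x_t)$ with $h_0=0$ and $c=\phi$. The target's weight is within $1/4$ of $1$. Given the query, the remaining terms form a Rademacher sum of variance at most $4n/N$. Hoeffding's inequality gives $\delta_{n,\infty}\le2e^{-N/(128n)}$.

**Part 3.** A write in (2) changes $Y[u]$ by $y_t(1-O[u])$ and changes $O[u]$ by $1-O[u]$. Hence $|Y[u]|\le O[u]\le1$ at all times. Moreover, each decay or write changes $Y[u]$ by no more, in absolute value, than it changes $O[u]$.

Fix $0\le t-i<n$. Just after step $i$, the occupancy at $u(x_i)$ is $1$. By time $t$, its total decrease is at most $n(1-\gamma)=1/16$. It never exceeds $1$, so its total increase is also at most $1/16$. The table entry therefore moves by at most $1/8$. Since $|D_i|\le2$, the stored residual decays by at most $1/8$. It follows that
$$
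|f_t(x_i)-y_i-X|\le\frac14,\qquad X=\sum_{s\le t,\ s\ne i}\gamma^{t-s}D_s\,\phi(x_i)^\top\phi(x_s).
$$

Let $o_s\in[0,1]$ be the occupancy read at step $s$, and put $\Gamma=\sum_{s\le t}\gamma^{t-s}o_s$. We have $|D_s|\le2o_s$. Given the addresses, the labels and $\phi(x_i)$, the variable $X$ is therefore a Rademacher sum of variance at most $4\Gamma/M$.

The total occupancy never exceeds $1/(1-\gamma)=16n$, so $\mathbb E[o_s\mid\text{past}]\le16n/M$. Using $e^z\le1+2z$ on $[0,1]$ and conditioning successively gives $\mathbb Ee^\Gamma\le e^{512n^2/M}$. Put $w=512n^2/M+\sqrt M$. Markov's and Hoeffding's inequalities give
$$
\Pr(|X|>1/4)\le\Pr(\Gamma>w)+2e^{-M/(128w)}\le e^{-\sqrt M}+2e^{-M/(128w)}.
$$
Finally, $M/w\ge\frac12\min\{M^2/(512n^2),\sqrt M\}$, which proves part 3.

**State sizes.** Set the failure probability to $n^{-2}$ in parts 1–3. For the lower bound, pad a model with $N<n$ to size $n$, and note that $N>n^2/5120$ already implies $N=\Omega(n\log n)$. ∎

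### B.7 Why the output's value is measured

If only the sign of the output is scored, a diagonal recurrence can encode labels at widely separated scales. With $\iota$ as in B.4, consider the polynomials
$$
p_0=0,\qquad p_t(w)=y_t+\Lambda\,(w-\iota(x_t))^2\,p_{t-1}(w).
$$
For $t\le n$, the degree of $p_t$ is at most $2n-2$. Storing its values at $2n-1$ fixed nodes gives a diagonal recurrence, and $p_t(\iota(q))$ is a linear readout.

At $w=\iota(x_i)$, all labels before $i$ drop out. The label $y_i$ multiplies the highest remaining power of $\Lambda$, with an almost surely positive coefficient. The sign error at lengths up to $n$ therefore tends to zero as $\Lambda\to\infty$. Lower bounds like ours, which allow unlimited precision, must for this reason constrain the size of the output as well as its sign.
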